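# Explorative learning of right inverse functions with non-linear features: divergence in the nullspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rolf and Steil showed that noisy goal-directed exploration selects the Moore-Penrose pseudoinverse when forward function and inverse estimate are both linear. We keep the forward function linear and redundant, and add non-linear features to the estimate. For the expected gradient rule with Gaussian noise and small learning rate, the goals are always learned, but the actions can diverge exponentially from generic initial values. For every forward matrix, goal set and noise level, one sufficiently broad Gaussian unit causes this. Among shift-invariant feature spaces of polynomial growth that contain the affine functions, we find the exact boundary. Harmonic spaces always converge to the pseudoinverse, up to a constant offset. Every other such space, in every basis, diverges on some finite goal set for all small noise levels.

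## 1 Introduction

An agent with more motor variables than task variables can reach a goal in many ways. If it learns an inverse function from its own trials, the learning process has to choose among them. In goal-directed exploration [3], the agent aims at goals with its current estimate, perturbs the actions, and fits the estimate to the outcomes it obtains. Learning from such examples can fail by averaging over non-convex solution sets [5], or by getting stuck when there is no noise [4]. For linear domains, Rolf and Steil [1] gave a positive result: with noise, the pseudoinverse is the only fixpoint. Noise thus secures the goals and also resolves the redundancy. The journal version [2] adds an analysis of the learning curves and a comparison with non-linear domains. The theorem of [1] assumes, however, that the *learner* is linear too. An agent that does not know its forward function has good reason to use a more flexible one.

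This paper determines how much flexibility the theorem tolerates. We study the learning rule of [1], with Gaussian perturbations, for estimates that are linear combinations of features and can represent the pseudoinverse exactly. The goals are still learned (theorem 1), and the selection of the pseudoinverse extends to harmonic features (theorem 3). Beyond that, the same noise can drive the actions to infinity. Every redundant linear problem becomes divergent when one broad Gaussian unit is added (theorem 4). The example of [1] diverges with a cubic polynomial, uniform goals and small noise (theorem 5). For non-harmonic shift-invariant spaces containing the affine functions, and for Gaussian basis functions added to the linear learner, every choice of basis diverges on some goal set at small noise (theorems 6 and 7).

The reason is that the nullspace part of the estimate performs undiscounted, off-policy temporal-difference (TD) learning. Divergence of off-policy TD is classical [6, 7]. Ghosh and Bellemare [8] showed how it depends on the feature space and on its basis, and gave sufficient conditions for stability. We use their spectral viewpoint. Their results do not decide our question, since here the transitions are dictated by the exploratory noise and only the goals can vary. To our knowledge, the divergence in linear domains and the harmonic boundary are new.

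## 2 Two Spaces and a Feature Map

Actions $q\in\mathbb R^m$ cause outcomes $x=Mq\in\mathbb R^n$. Throughout, $\operatorname{rank}(M)=n<m$, and $M^\#=M^T(MM^T)^{-1}$.

**Definition 1 (Feature-Based Inverse Estimate).** The estimate is $g(x,W)=W\phi(x)$ with $W\in\mathbb R^{m\times d}$. The features $\phi_1,\dots,\phi_d$ are linearly independent smooth functions which, like all their derivatives, grow at most polynomially. Their span $V$ contains the coordinate functions, so that $C\phi(x)=x$ for some matrix $C$.

Hence $W=M^\#C$ represents the pseudoinverse. We call $V$ the feature space and $\phi$ a basis of it.

### 2.1 Goal-directed exploration

Goals $y$ are drawn from a distribution $p$ with compact support, not concentrated at the origin. A finite goal set stands for the uniform distribution on it. The agent perturbs its parameters by a matrix $\varepsilon$ with independent $\mathcal N(0,\sigma^2)$ entries, $\sigma>0$, and generates the example

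$$q=(W_t+\varepsilon)\phi(y),\qquad x=Mq .$$

It then takes a step along the expected action gradient:

$$W_{t+1}=W_t-\eta\,\mathbb E\big[(W_t\phi(x)-q)\,\phi(x)^T\big].\tag{1}$$

For $\phi(x)=x$ this is the process of [1, Sec. 4.1]. We split the parameters into

$$U=MW,\qquad N=(\mathbf 1_m-M^\#M)W,\qquad W=M^\#U+N .$$

The part $U$ determines the outcomes, and the estimate is a right inverse exactly if $U=C$. The nullspace part $N$ determines how the redundancy is resolved. "For small $\eta$" will mean for all $0<\eta<\eta_0$, where $\eta_0$ may depend on $M,\phi,p,\sigma$ and $U_0$.

**Definition 2 (Convergence and Divergence).** Learning *converges* if, for every $U_0$, small $\eta$ and every $N_0$, the parameters tend to a limit with $g(x)=M^\#x+q_0$ for a constant $q_0\in\ker M$. Learning *diverges* if, for every $U_0$, small $\eta$ and every $N_0$ outside a proper linear subspace of $\{N:MN=0\}$,

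$$\limsup_{t\to\infty}\ \Big(\max_{y\in\operatorname{supp}p}|g(y,W_t)|\Big)^{1/t}>1 .$$

If $V$ does not contain the constants, then necessarily $q_0=0$. Divergence concerns the actions chosen for the training goals themselves. Some exceptional initial values are unavoidable, since $N_0=0$ will turn out to be preserved.

### 2.2 Two properties of feature spaces

**Definition 3 (Harmonic and Shift-Invariant Spaces).** $V$ is *harmonic* for $M$ if

$$\Delta_Mh:=\sum_{i,j}(MM^T)_{ij}\,\partial_i\partial_jh=0\qquad\text{for all }h\in V.$$

It is *shift-invariant* if $h(\cdot-z)\in V$ for all $h\in V$ and $z\in\mathbb R^n$.

The first property says that $q\mapsto h(Mq)$ is harmonic in the action space. The second says that $V$ does not depend on where the origin is placed. It holds for polynomials of bounded total or coordinatewise degree, and for affine functions together with sine-cosine pairs.

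With $S=(MM^T)^{1/2}$, replacing $M$, $y$ and $\phi$ by $S^{-1}M$, $S^{-1}y$ and $\phi(S\,\cdot)$ leaves the sequence $W_t$ unchanged. Except in the concrete one-dimensional examples, our proofs therefore assume $MM^T=\mathbf 1_n$. Then $\Delta_M$ is the Laplacian $\Delta$. The letter $\xi$ always denotes a standard normal vector in $\mathbb R^n$, independent of $y$.

## 3 Gradients in the Range and in the Nullspace

The outcome of a trial is distributed as $x=U\phi(y)+\sigma|\phi(y)|\xi$. We define

$$\Gamma(U)=\mathbb E[\phi(x)\phi(x)^T],\qquad B(U)=\mathbb E[(\phi(x)-\phi(y))\,\phi(x)^T].$$

Both are continuous in $U$ by dominated convergence.

**Theorem 1.** *Learning equation (1) is equivalent to*

$$U_{t+1}-C=(U_t-C)\big(\mathbf 1_d-\eta\Gamma(U_t)\big),\qquad N_{t+1}=N_t\big(\mathbf 1_d-\eta B(U_t)\big).\tag{2}$$

*For small $\eta$, $U_t\to C$ exponentially, and all matrices $\mathbf 1_d-\eta B(U_t)$ are invertible.*

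*Proof.* With $P=\mathbf 1_m-M^\#M$, the residual satisfies

$$M(W\phi(x)-q)=(U-C)\phi(x),\qquad P(W\phi(x)-q)=N(\phi(x)-\phi(y))-P\varepsilon\phi(y).$$

The Gaussian matrices $P\varepsilon$ and $M\varepsilon$ are independent, and $x$ depends on $\varepsilon$ only through $M\varepsilon$. The term $P\varepsilon\phi(y)$ therefore drops out of the expectation, which gives (2).

For $y\ne0$ we have $\phi(y)\neq0$, so $x$ has an everywhere positive conditional density. Hence $\Gamma(U)$ is positive definite. On the compact ball $\|U-C\|_F\le\|U_0-C\|_F$, its eigenvalues lie in some interval $[\gamma,\Lambda]$ with $\gamma>0$. We may also assume $\|B(U)\|\le\Lambda$ there. For $\eta<1/\Lambda$, induction gives $\|U_t-C\|_F\le(1-\eta\gamma)^t\|U_0-C\|_F$, and $\|\eta B(U_t)\|<1$. □

So the performance error always vanishes, whatever happens to $N$. The equation for $N$ is the expected TD update for a transition from the outcome $x$ back to the goal $y$, without reward or discount. It is off-policy because outcomes are spread more widely than goals.

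The fate of $N$ is decided by $B=B(C)$. Its entries are $B_{ij}=b(\phi_i,\phi_j)$, where

$$b(h,k)=\mathbb E\big[(h(y+\zeta)-h(y))\,k(y+\zeta)\big],\qquad \zeta=\sigma|\phi(y)|\,\xi .\tag{3}$$

Constants need separate treatment. If $1=a\phi$ for a row vector $a$, then $aB(U)=0$ for all $U$. In that case let $\Pi$ be the orthogonal projection onto $a^\perp$. If $1\notin V$, let $\Pi=\mathbf 1_d$. We write

$$V_0=\{v\Pi\phi : v\text{ a row vector}\},$$

and let $B_0$ be the compression of $B$ to the range of $\Pi$. Then $B_0$ is the matrix of $b$ in a basis of $V_0$. By block triangularity, $B$ has the eigenvalues of $B_0$, and one further eigenvalue $0$ if $1\in V$.

**Theorem 2 (Spectral condition).** *If all eigenvalues of $B_0$ have positive real part, learning converges. If one has negative real part, learning diverges. In particular, learning diverges if $b$ has negative determinant on $V_0$.*

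*Proof.* Write $A_t=\mathbf 1_d-\eta B(U_t)$, so that $A_t\to A=\mathbf 1_d-\eta B$.

In the first case, $\Pi A\Pi$ has spectral radius below one for small $\eta$. It is thus a strict contraction in a suitable norm, and so is $\Pi A_t\Pi$ for large $t$, uniformly. From $B(U)=\Pi B(U)$ we get $N_{t+1}\Pi=N_t\Pi\,(\Pi A_t\Pi)$. Hence $N_t\Pi\to0$ exponentially. The increments $-\eta N_t\Pi B(U_t)$ of $N_t$ are then summable. The limit satisfies $N\Pi=0$, so $N\phi$ is constant.

In the second case we use the classical cone argument. The matrix $A$ has an eigenvalue of modulus above one. Split the row vectors into $A$-invariant subspaces $E_+\oplus E_-$, belonging to the moduli $>1$ and $\le1$. Choose $\delta>0$ and norms such that

$$|uA|\ge(1+4\delta)|u|\ \text{ on }E_+,\qquad |wA|\le(1+\delta)|w|\ \text{ on }E_- .$$

In the norm $\max(|u|,|w|)$ we have $\|A_t-A\|\le\delta$ for all $t\ge t_0$. For such $t$, if $|w|\le|u|$, the components of $(u+w)A_t$ satisfy

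$$|u'|\ge(1+3\delta)|u|,\qquad |w'|\le(1+2\delta)|u| .$$

So the cone $|w|\le|u|$ is invariant and its non-zero vectors grow exponentially. Since $A_0\cdots A_{t_0-1}$ is invertible, some initial vector is mapped to one of them. The vectors $v$ with $\limsup|vA_0\cdots A_{t-1}|^{1/t}\le1$ therefore form a proper subspace. Unless all rows of $N_0$ lie in it, $\limsup\|N_t\|^{1/t}>1$. As $\ker M\neq0$, this excludes only a proper subspace of initial values.

It remains to pass from parameters to actions. We can write

$$N_{t+1}=N_t(\mathbf 1_d-\eta\Gamma(U_t))+\eta\,\mathbb E[N_t\phi(y)\phi(x)^T].$$

Since $|N_t\phi(y)|\le|g(y,W_t)|$, this gives $\|N_{t+1}\|\le\|N_t\|+c\max_y|g(y,W_t)|$ for a constant $c$. Subexponential actions would thus force subexponential $N_t$.

Finally, the sign of the determinant of a bilinear form does not depend on the basis, and a real matrix with negative determinant has a negative eigenvalue. □

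## 4 Fixpoint Analysis

By (2), the pseudoinverse is a fixpoint for every feature map. We now ask when it attracts.

### 4.1 Harmonic features

**Theorem 3 (Sufficient condition).** *If $V$ is harmonic for $M$, learning converges for every basis of $V$, every goal distribution and every $\sigma>0$.*

*Proof.* The mean value property gives $\mathbb E[h(y+\zeta)\mid y]=h(y)$ for $h\in V$. Hence

$$b(h,k)=\mathbb E\big[(h(y+\zeta)-h(y))(k(y+\zeta)-k(y))\big].$$

This form is symmetric and positive semi-definite, and $b(h,h)=0$ only for constant $h$. So $B_0$ is positive definite, and theorem 2 applies. □

Linear features are harmonic for every $M$, which accounts for the result of [1]. For $n\geq 2$ the theorem also covers non-linear learners. Examples are the multilinear polynomials when $MM^T$ is diagonal.

### 4.2 Two small extensions of the linear learner

The first extension works on every redundant problem and at every noise level.

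**Theorem 4 (One Gaussian unit).** *Fix any $M$, any goal distribution and any $\sigma>0$. For all sufficiently large $L$, learning diverges with the features*

$$\phi(x)=\big(x_1,\dots,x_n,\ e^{-|x|^2/(2L^2)}\big)^T .$$

*Proof.* Put $\delta=L^{-2}$. In normalized coordinates the last feature is $\psi=e^{-\delta Q}$, where $Q(x)=x^TRx$ for a fixed positive definite $R$. We have $|\psi-1+\delta Q|\le\delta^2Q^2/2$. As $\delta\to0$, the mean noise variance $\bar v=\sigma^2\,\mathbb E|\phi(y)|^2$ has a positive limit, and all moments of $y+\zeta$ stay bounded.

By (3), the matrix of $b$ on the coordinate functions is $\bar v\mathbf 1_n$. The mixed entries $b(x_i,\psi)$ and $b(\psi,x_i)$ are $O(\delta)$. The last entry is

$$b(\psi,\psi)=-\delta\,\mathbb E[Q(y+\zeta)-Q(y)]+O(\delta^2)=-\delta\,\bar v\operatorname{tr}R+O(\delta^2).$$

The determinant of $b$ on $V_0=V$ is therefore $\bar v^{\,n}\big(-\delta\bar v\operatorname{tr}R+O(\delta^2)\big)$, which is negative for small $\delta$. □

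The mechanism is simple. On average, noise moves the outcome down the slope of the Gaussian. The learner tries to reproduce, at this lower point, the action that it generated higher up. It can only do so by increasing the weight of the unit, and the next round starts from the increased weight.

The second extension involves no tuning of the features. We take the forward matrix used as the running example in [1].

**Theorem 5 (Cubic polynomials).** *Let $M=(0.5,\,0.5)$ and $\phi(x)=(1,x,x^2,x^3)^T$, and let the goals be uniform on $[-1,1]$. Learning diverges for every $0<\sigma\le0.04$.*

*Proof.* Given $y$, the noise $\zeta$ has variance $v=\tau s(y)$, where $\tau=\sigma^2/2$ and $s(y)=1+y^2+y^4+y^6\in[1,4]$. By symmetry, $b$ does not couple even with odd functions. So $B$ is block diagonal, and its block for $x,x^3$ is

$$\mathbb E\begin{pmatrix}v&3y^2v+3v^2\\ 6y^2v+3v^2&12y^4v+45y^2v^2+15v^3\end{pmatrix}.$$

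The moments $\mu_j=\mathbb E[y^js(y)]$ are

$$\mu_0=\tfrac{176}{105},\qquad\mu_2=\tfrac{248}{315},\qquad\mu_4=\tfrac{1888}{3465}.$$

Using $s\le4$, the determinant of the block, divided by $\tau^2$, is at most

$$12\mu_0\mu_4-18\mu_2^2+180\mu_0\mu_2\,\tau+240\mu_0^2\,\tau^2\ <\ -0.197+238\,\tau+675\,\tau^2 .$$

This is negative for $\tau\le0.0008$. Hence $B$, and so $B_0$, has a negative eigenvalue. □

The bound is continuous in the moments, so it also covers all sufficiently fine equidistant grids on $[-1,1]$.

Neither example is an artifact of the expected gradient. Suppose that $U_0=C$. If (1) is evaluated on fresh finite batches, then $U_t=C$ for all $t$ and $\mathbb EN_t=N_0(\mathbf 1_d-\eta B)^t$. So $\mathbb E\|W_t\|$ grows exponentially for generic $N_0$. If instead each step minimizes the expected action error exactly, then $N_{t+1}=N_t(\mathbf 1_d-B\,\Gamma(C)^{-1})$. In both examples $B\,\Gamma(C)^{-1}$ has a negative eigenvalue, by the same determinants. This variant is therefore unstable too.

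### 4.3 Small noise

We turn to the converse of theorem 3. We call a finite goal set *critical* if it spans $\mathbb R^n$ and learning diverges on it for all sufficiently small $\sigma>0$. Taylor expansion of (3) gives

$$b=\sigma^2\,\mathbb E\big[|\phi(y)|^2\beta_y\big]+O(\sigma^3),\qquad \beta_y(h,k)=\nabla h(y)\cdot\nabla k(y)+\tfrac12\Delta h(y)\,k(y).\tag{4}$$

The second term of $\beta_y$ has no definite sign. An offset in a single feature can make it dominate.

**Proposition 1.** *Let $1\in V$, and let the goals satisfy $\mathbb E[\Delta_Mh(y)]\ne0$ for some $h\in V$. Then $V$ has a basis for which learning diverges for all sufficiently small $\sigma$.*

*Proof.* Take a basis with $\phi_1=1$ and $\phi_2=h+c$, keeping the other features fixed as $c$ varies. The trace of the matrix of $\mathbb E[|\phi|^2\beta_y]$ is

$$\mathbb E\Big[|\phi|^2\Big(\sum_i|\nabla\phi_i|^2+\tfrac12\phi\cdot\Delta\phi\Big)\Big]=\tfrac12c^3\,\mathbb E[\Delta h]+O(c^2).$$

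It is negative for a suitable $c$. By (4), $B$ then has negative trace for small $\sigma$. □

Every non-harmonic space admits such goals, for instance a cluster near a point with $\Delta_Mh\ne0$. Among spaces that contain the constants, the conclusion of theorem 3 thus holds exactly for the harmonic ones.

One might still hope that a well chosen basis restores stability. To exclude this we need three lemmas. For a subspace $F\subseteq V$, let $\mathcal K(F)$ be the closed convex cone of bilinear forms on $F$ generated by all $\beta_y$. It contains every absolutely convergent integral of $\beta_y$ against a positive measure. We call $F$ *unstable* if $\mathcal K(F)$ contains a form with negative determinant.

**Lemma 1.** *If $V_0$ is unstable, there is a critical goal set.*

*Proof.* Having negative determinant is an open condition. So some finite sum $\sum_iw_i\beta_{y_i}$ has negative determinant on $V_0$, with $y_i\ne0$ and with $w_i/|\phi(y_i)|^2$ positive and rational. After scaling, these ratios are integers $k_i\ge n$. Replace each $y_i$ by $k_i$ distinct points that lie close to it and span $\mathbb R^n$. For the resulting goal set, $\mathbb E[|\phi(y)|^2\beta_y]$ has negative determinant on $V_0$. Now apply (4) and theorem 2. □

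**Lemma 2.** *Let $T\in\mathcal K(F)$ be symmetric and positive semi-definite with kernel $F'$. If $F'$ is unstable, so is $F$.*

*Proof.* Some finite sum $\beta=\sum_iw_i\beta_{y_i}$ with $w_i\geq0$ has negative determinant on $F'$. The same sum defines an element of $\mathcal K(F)$. Let $F''$ be a complement of $F'$ in $F$, of dimension $r$. In a basis adapted to $F'\oplus F''$,

$$\det(\beta+wT)=w^r\det(T|_{F''})\det(\beta|_{F'})+O(w^{r-1}),$$

which is negative for large $w$. □

In our applications $T$ comes from distant goals. They hold some features fixed and leave an instability of the remaining ones intact.

**Lemma 3.** *Let $T\in\mathcal K(F)$ be a scalar product. Let $\chi$ be the column vector of a $T$-orthonormal basis, with Jacobian $J$. Suppose that at some point $y$ we have $\chi\cdot\Delta\chi<0$, and that $J^T\chi=0$ or $J^T\Delta\chi=0$ there. Then $F$ is unstable.*

*Proof.* The matrix of $T+w\beta_y$ is $D+\frac w2(\Delta\chi)\chi^T$, where $D=\mathbf 1+wJJ^T$ is positive definite. Its determinant is $\det(D)\,(1+\frac w2\chi^TD^{-1}\Delta\chi)$. By assumption $D$ fixes $\chi$ or $\Delta\chi$. So the second factor equals $1+\frac w2\chi\cdot\Delta\chi$, which is negative for large $w$. □

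### 4.4 Divergence in every basis

**Theorem 6 (Necessary condition).** *Let $V$ be shift-invariant and contain the affine functions. If $V$ is not harmonic for $M$, then every basis of $V$ has a critical goal set.*

*Proof.* Fix a basis. Let $\ell$ be the linear functional on $V$ with kernel $V_0$ and $\ell(1)=1$. By lemma 1 it suffices to show that $V_0$ is unstable.

*Step 1: the structure of $V$.* This step is classical [9]. Being finite-dimensional and shift-invariant, $V$ is closed under the commuting operators $\partial_i$. Its complexification splits into their joint generalized eigenspaces. The one for $z\in\mathbb C^n$ consists of polynomial multiples of $e^{z\cdot x}$, and it contains $e^{z\cdot x}$ itself. Polynomial growth forces $z=i\omega$ with $\omega$ real. So there is a finite set $\Omega=-\Omega$ such that every $h\in V$ has the form

$$h(x)=\sum_{\omega\in\Omega}P_\omega(x)\,e^{i\omega\cdot x}$$

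with polynomials $P_{-\omega}=\overline{P_\omega}$. Moreover, $\cos(\omega\cdot x)$ and $\sin(\omega\cdot x)$ belong to $V$ for all $\omega\in\Omega$.

For $j\ge0$, let $V^j$ consist of those $h\in V$ with $\deg P_0\le j+1$ and $\deg P_\omega\le j$ for $\omega\ne0$. Let $V^{-1}$ be the constants, and put $F^j=V^j\cap V_0$. Each $V^j$ is shift-invariant. We have $F^{-1}=0$, and $F^j=V_0$ for large $j$.

*Step 2: distant goals.* Let $j\ge 0$, and let $h,k\in V^j$ have coefficients $P_\omega,Q_\omega$. A hat denotes the homogeneous part of the highest degree allowed in $V^j$. We claim that, as $R\to\infty$, $R^{-2j}\,\mathbb E\beta_{R\xi}(h,k)$ tends to

$$T_j(h,k)=\mathbb E\beta_\xi(\hat P_0,\hat Q_0)+\tfrac12\sum_{\omega\ne0}|\omega|^2\,\mathbb E\big[\hat P_\omega(\xi)\overline{\hat Q_\omega(\xi)}\big].$$

To see this, write $k=\sum_{\omega'}\overline{Q_{\omega'}}e^{-i\omega'\cdot x}$. A term with $\omega\ne\omega'$ has as its expectation a polynomial in $R$ times $e^{-R^2|\omega-\omega'|^2/2}$, which vanishes in the limit. The terms with $\omega=\omega'$ are polynomials of degree at most $2j$, and only their parts of degree $2j$ survive. For $\omega\neq0$ this part is $(|\omega|^2-\frac12|\omega|^2)\hat P_\omega\overline{\hat Q_\omega}$. For $\omega=0$ it is $\beta_\xi(\hat P_0,\hat Q_0)$. This proves the claim.

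For $P,Q$ homogeneous of degree $j+1$, Gaussian integration by parts and Euler's identity give $\mathbb E[\nabla P\cdot\nabla Q]=(j+1)\mathbb E[PQ]-\mathbb E[Q\,\Delta P]$. Hence

$$\mathbb E\beta_\xi(P,Q)=\tfrac12\mathbb E[\nabla P\cdot\nabla Q]+\tfrac{j+1}2\,\mathbb E[PQ].$$

So $T_j$ is symmetric and positive semi-definite on $V^j$, with kernel $V^{j-1}$. Its restriction to $F^j$ lies in $\mathcal K(F^j)$ and has kernel $F^{j-1}$. By repeated use of lemma 2, it suffices to find one unstable $F^j$ with $j\ge0$.

*Step 3: $\Omega$ contains a non-zero frequency.* Let $\Omega_+$ contain one element of each pair $\pm\omega\ne0$ in $\Omega$. The form $T_0$ is a scalar product on $F^0$. An orthonormal basis $\chi$ is given by the functions $e-\ell(e)$, where $e$ runs through

$$x_1,\dots,x_n,\qquad \tfrac2{|\omega|}\cos(\omega\cdot x),\quad\tfrac2{|\omega|}\sin(\omega\cdot x)\qquad(\omega\in\Omega_+).$$

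In $J^T\Delta\chi=\sum_e\Delta e\,\nabla e$, each sine cancels its cosine, and the coordinates contribute nothing. So $J^T\Delta\chi=0$ everywhere. Furthermore,

$$\chi\cdot\Delta\chi=-4|\Omega_+|-\sum_e\ell(e)\,\Delta e .$$

The last sum is a trigonometric polynomial with mean zero, so $\chi\cdot\Delta\chi$ is negative somewhere. By lemma 3, $F^0$ is unstable.

*Step 4: $V$ consists of polynomials.* Let $j\geq1$ be minimal such that $V^j$ is not harmonic. The first derivatives of any $h\in V^j$ lie in $V^{j-1}$ and are harmonic, so $\Delta h$ is constant. The harmonic elements of $V^j$ therefore form a shift-invariant subspace $H$ of codimension one. Take a function in $V^j$ with Laplacian one and subtract a suitable element of $H$. This gives $u\in V^j$ with

$$\Delta u=1,\qquad\mathbb E[\nabla u(\xi)\cdot\nabla h(\xi)]=0\quad\text{for all }h\in H .$$

For $z\in\mathbb R^n$ put $u_z=u(\cdot-z)$. Then $F^j$ is the direct sum of $H\cap V_0$ and the line through $\tilde u=u_z-\ell(u_z)$. Consider the form $\beta=\mathbb E\beta_{z+\xi}\in\mathcal K(F^j)$.

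On $H\cap V_0$ it equals $\mathbb E[(\nabla h\cdot\nabla k)(z+\xi)]$, which is positive definite. For $h\in H\cap V_0$ we also have

$$\beta(h,\tilde u)=\mathbb E[\nabla h(z+\xi)\cdot\nabla u(\xi)]=0,$$

because $h(z+\cdot)\in H$. So the matrix of $\beta$ is block triangular, and its determinant has the sign of

$$\beta(\tilde u,\tilde u)=\mathbb E\big[|\nabla u(\xi)|^2+\tfrac12u(\xi)\big]-\tfrac12\ell(u_z).$$

Only the last term depends on $z$. The function $z\mapsto\ell(u_z)$ is a polynomial with Laplacian $\ell(1)=1$. Its mean over the sphere $|z|=R$ is therefore $\ell(u)+R^2/(2n)$, so it is unbounded above. For a suitable $z$ the determinant is negative, and $F^j$ is unstable. □

For shift-invariant spaces that contain the affine functions, we can combine theorems 3 and 6:

$$V\text{ is harmonic}\iff\text{every basis converges for all }p,\sigma\iff\text{some basis has no critical goal set.}$$

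The polynomials of degree at most $k\geq2$ are not harmonic for any $M$. Neither is a space that contains a sine of non-zero frequency. More generally, let $V$ contain any non-affine function $h$, and choose $y$ where its Hessian is non-zero. Then $\Delta_Mh(y)$ is a non-zero polynomial in $M$, so $V$ is harmonic only for a null set of forward matrices. Within this family, an agent that does not know $M$ can rely only on the affine learner.

Localized features are not shift-invariant, but the same lemmas apply to them.

**Theorem 7 (Radial basis functions).** *Let $V$ be spanned by $x_1,\dots,x_n$ and by $r\ge1$ Gaussians $e^{-|x-c_i|^2/(2L_i^2)}$ with distinct centers and arbitrary widths. For every $M$, every basis of $V$ has a critical goal set. This remains true if the constant $1$ is appended to the basis.*

*Proof.* In both cases $V_0$ is the span of the coordinates and the Gaussians. Let $F$ be the span of the Gaussians. As $|y|\to\infty$, $\beta_y(h,k)$ tends to the scalar product of the gradients of the linear parts of $h$ and $k$. This form has kernel $F$, so by lemmas 1 and 2 it suffices to show that $F$ is unstable.

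On $F$, integration by parts gives $\int\beta_y\,dy=\frac12\int\nabla h\cdot\nabla k$, which is a scalar product in $\mathcal K(F)$. Let $\chi$ be an orthonormal basis. Since $\chi$ vanishes at infinity, $|\chi|^2$ attains its maximum at some point $y$. There,

$$J^T\chi=0,\qquad\chi\cdot\Delta\chi=\tfrac12\Delta|\chi|^2-\|J\|_F^2\le-\|J\|_F^2 .$$

A Gaussian has no stationary point other than its center. For $r\ge2$ this implies $J\ne0$, and so $\chi\cdot\Delta\chi<0$. For $r=1$ the point $y$ is the center, where $\chi\,\Delta\chi<0$ holds directly. Lemma 3 completes the proof. □

Some assumption such as shift-invariance is needed in theorem 6.

**Proposition 2.** *Let $n=1$ and $\phi=(1,x,h)^T$ with $h(x)=\sqrt{1+x^2}$. Although $h$ is not harmonic, learning converges for every $M$, every goal distribution and all sufficiently small $\sigma$.*

*Proof.* Let $\langle\cdot\rangle$ denote the mean under the probability measure proportional to $|\phi|^2p$. By (4), $B_0/\sigma^2$ tends to a positive multiple of

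$$\begin{pmatrix}1&\langle h'\rangle\\ \langle h'+\frac12yh''\rangle&\langle h'^2+\frac12hh''\rangle\end{pmatrix}.$$

The trace is positive. The determinant is

$$\langle h'^2\rangle-\langle h'\rangle^2+\tfrac12\big\langle h''\,(h-y\langle h'\rangle)\big\rangle .$$

It is positive as well, since $h''>0$, $|h'|<1$ and $h(y)>|y|$. Both eigenvalues thus have positive real part, and theorem 2 applies. □

## 5 Discussion

Exploratory noise has two effects in the analysis of [1], and they behave very differently for more flexible learners. Learning a right inverse is robust: it succeeds for all features in the sense of definition 1. Selecting the least-squares solution is fragile. It rests on the fact that noise does not change the expected value of a linear feature. Harmonic features share this property, and among spaces with constants they are the only ones that converge for all bases, goals and noise levels. For shift-invariant spaces, not even the best basis avoids a critical goal set once the property is lost.

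The failure cannot be detected from the outcomes. The performance error tends to zero exponentially while the actions blow up, although the domain is linear, its solution sets are convex, and the learner can represent the optimal solution.

The critical goal sets of theorems 6 and 7 depend on the basis and may contain distant goals, whereas theorems 4 and 5 work with goals that are fixed in advance. Our results do not cover the example weights and the home posture of the practical scheme [3]. They show that, with the standard non-linear learners treated here, noise alone cannot be relied on to keep the redundant part of the actions bounded.

## References

1. Rolf, M., Steil, J.J.: Explorative learning of right inverse functions: theoretical implications of redundancy. In: Workshop New Challenges in Neural Computation (2012)
2. Rolf, M., Steil, J.J.: Explorative learning of inverse models: a theoretical perspective. Neurocomputing 131, 2–14 (2014)
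3. Rolf, M., Steil, J.J., Gienger, M.: Goal babbling permits direct learning of inverse kinematics. IEEE Trans. Autonomous Mental Development 2(3), 216–229 (2010)
4. Sanger, T.D.: Failure of motor learning for large initial errors. Neural Computation 16(9), 1873–1886 (2004)
5. Jordan, M.I., Rumelhart, D.E.: Forward models: supervised learning with a distal teacher. Cognitive Science 16(3), 307–354 (1992)
6. Baird, L.: Residual algorithms: reinforcement learning with function approximation. In: ICML, 30–37 (1995)
7. Tsitsiklis, J.N., Van Roy, B.: An analysis of temporal-difference learning with function approximation. IEEE Trans. Automatic Control 42(5), 674–690 (1997)
8. Ghosh, D., Bellemare, M.G.: Representations for stable off-policy reinforcement learning. In: ICML (2020), arXiv:2007.05520
9. Anselone, P.M., Korevaar, J.: Translation invariant subspaces of finite dimension. Proc. Amer. Math. Soc. 15, 747–752 (1964)
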